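\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Multilevel Newton Iteration for Eigenvalue Problems\\ Started on an Arbitrary Coarse Mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilevel Newton method of He, Li and Xie computes an eigenpair of a symmetric coercive problem with compact solution operator by one Newton step in each of a sequence of nested spaces. Its analysis requires a sufficiently fine initial mesh. We determine what the method does, with exact linear solves, when the initial mesh and the starting function are arbitrary. If the union of the spaces is dense, there are three possibilities: the iterates approach an eigenspace, they alternate unstably between bisectors of two eigenspaces, or their Rayleigh quotients tend to infinity. The last case is impossible if the Aubin--Nitsche constants of the spaces satisfy $\eta_k^2=\mathcal O((3/4)^k)$, and an example in a sequence space shows that $3/4$ cannot be increased. Regular refinement meets this condition for the Laplacian on every Lipschitz polyhedron, although the eigenvalue found need not be the first one. The proof rests on a new Lyapunov function. It also shows that the shifts of the Rayleigh quotient iteration for a symmetric matrix have total variation at most nine times the initial residual norm.
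\end{abstract}

\section{Introduction}

Newton's method needs a good initial guess, and for a differential equation a coarser mesh is the natural place to find one. He, Li and Xie \cite{HLX} (see also \cite{HLXYZ}) apply this idea to elliptic eigenvalue problems. They solve the problem on a coarse mesh and then take one Newton step after each refinement. They prove optimal error estimates when the coarse mesh is fine enough, and conclude that the multilevel technique removes the sensitivity of Newton's method to its initial guess. The required fineness, however, depends on an unknown spectral gap. This leads to the question studied here: \emph{what does the method do when the coarse mesh is not fine enough?}

Up to normalization, the Newton step is a step of the Rayleigh quotient iteration (see, e.g., \cite{PW}). For a fixed symmetric matrix, the global behavior of this iteration is given by the theorem of Parlett and Kahan \cite{PK}, \cite[Theorem 4.9.1]{Parlett}. The iteration either converges to an eigenpair or alternates, unstably, between the bisectors of two eigenvectors; see also \cite{BS}. When the space changes at every step, the results known to us are local. Two-grid and multilevel shifted-inverse schemes are analyzed for sufficiently fine initial meshes in \cite{CHLX,HC,YB,YBHY}, and full multigrid eigensolvers are treated through a local V-cycle theory in \cite{CMM}. In \cite{XXY}, the multigrid Newton method for nonlinear eigenvalue problems is modified by damping in order to make the residual decrease. The adaptive method of \cite{GMZ} converges from every initial mesh, but it solves a discrete eigenvalue problem on each level.

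The argument of Parlett and Kahan does not carry over directly, for two reasons. It uses the monotonicity of the residual norm, and the discrete residual of a function can jump upwards when the space is enlarged. It also uses compactness, whereas here the Rayleigh quotients might follow the growing discrete spectrum to infinity. We shall see that this really can happen.

The aim of this paper is to give a global theory for the method of \cite{HLX} for one eigenpair, with exact linear solves and without any modification. Our results are the following.
\begin{enumerate}
\item For all nested spaces with dense union, escape of the Rayleigh quotients to infinity is the only possibility besides the two of Parlett and Kahan (Theorem \ref{thm:tri}). The alternating case is again unstable (Proposition \ref{prop:unstable}).
\item There is no escape if the quantities $\eta_k$ in \eqref{eq:eta} satisfy $\eta_k^2=\mathcal O((3/4)^k)$ (Theorem \ref{thm:rate}). This covers regular refinement of any initial mesh, for Lipschitz coefficients on a Lipschitz polyhedron (Corollary \ref{cor:fem}).
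\item In the abstract setting, $3/4$ is the exact threshold (Theorem \ref{thm:sharp}).
\item For a symmetric matrix, the shifts of the Rayleigh quotient iteration move in total by at most nine times the first residual norm (Corollary \ref{cor:matrix}). Unlike localization criteria such as those of \cite{BF}, this bound involves no information on the spectrum. We have not found it in the literature.
\end{enumerate}
The main tool is a relation between three consecutive steps. It allows us to combine a residual with the Rayleigh quotient into a Lyapunov function which controls the energy norm and is only slightly perturbed by refinement.

Section 2 fixes the setting. Section 3 describes the iteration and constructs the Lyapunov function. The global convergence results are proved in Section 4 and the variation estimate in Section 5. Section 6 contains two examples, and the last section gives some concluding remarks.

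\section{Galerkin method for eigenvalue problems}

Let $V\subset H$ be real Hilbert spaces with inner products $a(\cdot,\cdot)$ and $b(\cdot,\cdot)$ and norms $\|\cdot\|_a$ and $\|\cdot\|_b$, respectively. The embedding is assumed to be dense and compact. A \emph{unit} vector always means one with $\|u\|_b=1$. We consider the following problem: find $\lambda\in\mathbb R$ and a unit vector $u\in V$ such that
\begin{equation}\label{eq:evp}
a(u,v)=\lambda b(u,v),\qquad\forall v\in V.
\end{equation}
The eigenvalues are positive, and each bounded interval contains finitely many of them. We write $M(\lambda)$ for the eigenspace of $\lambda$, which may have any finite dimension. The solution operator $T:H\to V$, defined by $a(Tf,v)=b(f,v)$ for all $v\in V$, is compact.

Let $\{0\}\ne V_1\subseteq V_2\subseteq\cdots$ be finite dimensional subspaces whose union is dense in $V$, and let $P_k$ be the $a$-orthogonal projection onto $V_k$. We set
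\begin{equation}\label{eq:eta}
\eta_k=\sup_{\|f\|_b=1}\|(I-P_k)Tf\|_a,\qquad
\delta_k(\lambda)=\sup_{w\in M(\lambda),\ \|w\|_a=1}\|(I-P_k)w\|_a .
\end{equation}
Both sequences are nonincreasing and tend to zero. Since $a(Tf,w)=b(f,w)$, the number $\eta_k$ is the smallest constant in the Aubin--Nitsche inequality
\begin{equation}\label{eq:AN}
\|w\|_b\le\eta_k\|w\|_a\qquad\text{for all $w\in V$ with $P_kw=0$.}
\end{equation}

A discrete eigenpair $(\bar\lambda,\bar u)$ on level $k$ is a solution of \eqref{eq:evp} with $V$ replaced by $V_k$. Distances in the norm $\|\cdot\|_a$ are denoted by $\dist_a$, and $C$ denotes constants independent of the level. We use the following standard result.

\begin{proposition}[\cite{BO89,BO91}]\label{prop:BO}
Let $\lambda$ be an eigenvalue and $\delta_k=\delta_k(\lambda)$. There is $\gamma>0$ such that, for all large $k$, exactly $\dim M(\lambda)$ discrete eigenvalues on level $k$ lie within $2\gamma$ of $\lambda$. They belong to $[\lambda,\lambda+C\delta_k^2]$, and the span $M_k(\lambda)$ of their eigenfunctions satisfies
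\begin{align*}
\dist_a(w,M_k(\lambda))&\le C\delta_k\|w\|_a,\qquad\forall w\in M(\lambda),\\
\dist_a(w,M(\lambda))&\le C\delta_k\|w\|_a,\qquad\forall w\in M_k(\lambda).
\end{align*}
\end{proposition}

For convergence rates, and only for them, we need the following condition, which is also assumed in \cite{HLX}:
\begin{equation}\label{eq:delta}
0<\delta_k(\lambda)\le C_1\delta_{k+1}(\lambda),\qquad k=1,2,\dots.
\end{equation}

\section{Newton iteration on nested spaces}

In this section we recall the method and derive estimates for one, two and three consecutive steps.

\subsection{The multilevel iteration scheme}

\begin{algorithm}[\cite{HLX}, with an arbitrary start]\label{alg}
Choose a unit vector $u_1\in V_1$ and put $\rho_1=a(u_1,u_1)$. For $k=1,2,\dots$, do the following.
\begin{enumerate}
\item Find $(\widehat\lambda_{k+1},\widehat u_{k+1})\in\mathbb R\times V_{k+1}$ such that
\begin{equation}\label{eq:newton}
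\left\{\begin{aligned}
a(\widehat u_{k+1},v)-\rho_kb(\widehat u_{k+1},v)&=(\widehat\lambda_{k+1}-\rho_k)\,b(u_k,v),\quad\forall v\in V_{k+1},\\
b(\widehat u_{k+1},u_k)&=1.
\end{aligned}\right.
\end{equation}
\item Put $u_{k+1}=\pm\widehat u_{k+1}/\|\widehat u_{k+1}\|_b$ and $\rho_{k+1}=a(u_{k+1},u_{k+1})$.
\end{enumerate}
\end{algorithm}

In \cite{HLX}, $u_1$ is the first discrete eigenfunction in $V_1$. The sign in Step 2 affects only the signs of later iterates. We choose it so that
\begin{equation}\label{eq:orbit}
a(u_{k+1},v)=\rho_kb(u_{k+1},v)+s_kb(u_k,v),\qquad\forall v\in V_{k+1},
\end{equation}
with $s_k=|\widehat\lambda_{k+1}-\rho_k|/\|\widehat u_{k+1}\|_b$.

Far from an eigenpair, \eqref{eq:newton} may be singular. To cover this case as well, we call any sequence of unit vectors $u_k\in V_k$ an \emph{orbit} if it satisfies \eqref{eq:orbit} with $\rho_k=a(u_k,u_k)$ and some numbers $s_k\ge0$. Every infinite run of Algorithm \ref{alg} is an orbit. A finite piece of an orbit can always be continued. Indeed, \eqref{eq:orbit} is a homogeneous linear system for $(u_{k+1},s_k)$ with one more unknown than equations, and a nontrivial solution has $u_{k+1}\neq0$.

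For an orbit we write
\[
c_k=b(u_k,u_{k+1}),\qquad d_k=\rho_{k+1}-\rho_k,\qquad f_k=\rho_ku_{k+1}+s_ku_k .
\]
Then $|c_k|\le1$, and \eqref{eq:orbit} says that
\begin{equation}\label{eq:PT}
u_{k+1}=P_{k+1}Tf_k .
\end{equation}
Taking $v=u_{k+1}$ and $v=u_k$ in \eqref{eq:orbit} gives
\begin{equation}\label{eq:basic}
d_k=s_kc_k,\qquad a(u_k,u_{k+1})=\rho_kc_k+s_k .
\end{equation}

\subsection{Estimates for one iteration step}

\begin{lemma}\label{lem:growth}
Every orbit satisfies
\[
\rho_{k+1}\le\tfrac43\rho_k,\qquad\|f_k\|_b^2\le\tfrac73\rho_k^2,\qquad s_k\le3\rho_k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, the inequality $4xy\le(x+y)^2$ and the Cauchy--Schwarz inequality for $a$,
\begin{equation}\label{eq:chain}
4\rho_k(\rho_{k+1}-\rho_k)=4\rho_kc_ks_k\le(\rho_kc_k+s_k)^2\le\rho_k\rho_{k+1}.
\end{equation}
This gives the first estimate. The second follows from
\[
\|f_k\|_b^2=(\rho_kc_k+s_k)^2+\rho_k^2(1-c_k^2)\le\rho_k\rho_{k+1}+\rho_k^2,
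\]
and the third from $s_k\le\|f_k\|_b+\rho_k$.
\end{proof}

The next lemma describes the local behavior. Estimates of this kind are known \cite{HC,YB,YBHY}; we include a short proof of the form that we need.

\begin{lemma}\label{lem:local}
For each eigenvalue $\lambda$ there are $\tau>0$ and $k_0$ with the following property. If an orbit satisfies $\dist_a(u_K,M(\lambda))\le\tau$ for some $K\ge k_0$, then $\dist_a(u_k,M(\lambda))\to0$, $\rho_k\to\lambda$ and $s_k\to0$. If \eqref{eq:delta} also holds, then, with $\delta_k=\delta_k(\lambda)$ and as $k\to\infty$,
\begin{equation}\label{eq:optimal}
\begin{gathered}
\dist_a(u_k,M(\lambda))=\mathcal O(\delta_k),\qquad|\rho_k-\lambda|=\mathcal O(\delta_k^2),\\
\dist_a(u_k,M_k(\lambda))=\mathcal O(\delta_k^3).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $D_k=\dist_a(u_k,M(\lambda))$. For every $w\in M(\lambda)$ we have $\rho_k-\lambda=\|u_k-w\|_a^2-\lambda\|u_k-w\|_b^2$. Hence $|\rho_k-\lambda|\le CD_k^2$.

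Suppose that $D_k\le\tau$ and $k\geq k_0$. Let $E$ be the projection of $V_{k+1}$ onto $M_{k+1}(\lambda)$ which is orthogonal for both $a$ and $b$. Proposition \ref{prop:BO} gives $\|(I-E)u_k\|_a\le D_k+C\delta_{k+1}$. If $\tau$ is small and $k_0$ is large, then $|\rho_k-\lambda|\le\gamma$ and $\|Eu_k\|_b\ge1/2$. By \eqref{eq:orbit}, every discrete eigenpair on level $k+1$ satisfies
\[
(\bar\lambda-\rho_k)\,b(u_{k+1},\bar u)=s_k\,b(u_k,\bar u).
\]
We square these equations for a $b$-orthonormal eigenbasis. Summing over the eigenfunctions in $M_{k+1}(\lambda)$ gives $s_k\le C(D_k^2+\delta_{k+1}^2)$. Summing over the others with weights $\bar\lambda$ gives $\gamma\|(I-E)u_{k+1}\|_a\le s_k\|(I-E)u_k\|_a$. Therefore
\begin{equation}\label{eq:cubic}
\dist_a(u_{k+1},M_{k+1}(\lambda))\le C(D_k+\delta_{k+1})^3,\qquad
D_{k+1}\le C_2(D_k^3+\delta_{k+1}).
\end{equation}
We may assume that $C_2\tau^2\le1/2$ and $C_2\delta_{k_0}\le\tau/2$. Then the bound $D_k\le\tau$ persists, and $D_{k+1}\le D_k/2+C_2\delta_{k+1}$. Thus $D_k\to0$, which implies $\rho_k\to\lambda$ and $s_k\to0$.

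Under \eqref{eq:delta}, we have $C_1C_2D_k^2\le1/2$ for large $k$, and then $D_{k+1}/\delta_{k+1}\le\frac12D_k/\delta_k+C_2$. So $D_k=\mathcal O(\delta_k)$. The other two estimates follow from $|\rho_k-\lambda|\le CD_k^2$ and \eqref{eq:cubic}.
\end{proof}

\subsection{A Lyapunov function}

The change of space will enter only through the two numbers
\[
e_k=b(f_k,u_k)-b(f_{k-1},u_{k+1}),\qquad
e_k'=b(f_{k+1},u_k)-b(f_{k-1},u_{k+2}),
\]
defined for $k\ge2$. In a fixed space they vanish by symmetry. On nested spaces they are of second order in $\eta_k$.

\begin{lemma}\label{lem:defect}
For $k\ge2$ we have $|e_k|\le\frac73\eta_k^2\rho_{k-1}\rho_k$ and $|e_k'|\le\frac73\eta_k^2\rho_{k-1}\rho_{k+1}$.
\end{lemma}

\begin{proof}
Let $l\in\{k,k+1\}$. The operator $Q=P_{l+1}-P_k=P_{l+1}(I-P_k)$ is an $a$-orthogonal projection, and $\|QTf\|_a\le\eta_k\|f\|_b$. By \eqref{eq:PT},
\begin{align*}
b(f_l,u_k)-b(f_{k-1},u_{l+1})&=a(Tf_l,P_kTf_{k-1})-a(Tf_{k-1},P_{l+1}Tf_l)\\
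&=-a(QTf_l,QTf_{k-1}).
\end{align*}
It remains to apply the bound for $\|f_j\|_b$ from Lemma \ref{lem:growth}.
\end{proof}

For $k\ge2$ we define
\[
z_k=u_{k+1}-u_{k-1},\qquad
\Delta_k=s_{k-1}\Big(\tfrac12\|z_k\|_b^2+c_{k-1}c_k\Big),\qquad
t_k=\Delta_k+|e_k| .
\]
Relations \eqref{eq:two} and \eqref{eq:Delta} below are a multilevel form of the residual monotonicity of Parlett and Kahan. The new ingredient is \eqref{eq:three}, which bounds a \emph{linear} expression in the increments $d_k$ by the decrease of $s_k$.

\begin{lemma}\label{lem:three}
For $k\ge2$, every orbit satisfies
\begin{gather}
s_k=s_{k-1}-\Delta_k+e_k,\label{eq:two}\\
s_{k-1}(c_{k-1}^2+c_k^2)\le2\Delta_k,\qquad s_{k-1}\|z_k\|_b^2\le4\Delta_k,\label{eq:Delta}\\
|3d_k-d_{k+1}|\le8(t_k+t_{k+1})+|e_k'| .\label{eq:three}
\end{gather}
\end{lemma}

\begin{proof}
Since $b(u_{k-1},u_{k+1})=1-\frac12\|z_k\|_b^2$ and $\rho_k-\rho_{k-1}=s_{k-1}c_{k-1}$,
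\[
e_k=\rho_kc_k+s_k-\rho_{k-1}c_k-s_{k-1}\big(1-\tfrac12\|z_k\|_b^2\big)=s_k-s_{k-1}+\Delta_k .
\]
This is \eqref{eq:two}. Both inequalities in \eqref{eq:Delta} follow from
\[
\|z_k\|_b^2\ge b(z_k,u_k)^2=(c_k-c_{k-1})^2\ge-4c_{k-1}c_k .
\]
In particular, $\Delta_k\ge0$ and $|s_k-s_{k-1}|\le t_k$.

To prove \eqref{eq:three}, we expand the definitions:
\begin{align*}
e_k'&=(d_{k-1}+d_k)\big(1-\tfrac12\|z_{k+1}\|_b^2\big)+s_{k+1}c_k-s_{k-1}b(u_{k-1},u_{k+2}),\\
b(z_k,z_{k+1})&=c_{k-1}-c_k+c_{k+1}-b(u_{k-1},u_{k+2}).
\end{align*}
Let $X=(s_{k-1}+s_k+s_{k+1})c_k-s_{k-1}c_{k+1}$. Eliminating $b(u_{k-1},u_{k+2})$ and using $d_j=s_jc_j$, we obtain
\begin{equation}\label{eq:identity}
X=e_k'+\tfrac12(d_{k-1}+d_k)\|z_{k+1}\|_b^2-s_{k-1}b(z_k,z_{k+1}).
\end{equation}
By \eqref{eq:Delta} and $\|z_{k+1}\|_b^2\le4$, we have $s_{k-1}\|z_{k+1}\|_b^2\le4t_{k+1}+4t_k$. Since $|d_j|\le s_j$ and $2|b(z_k,z_{k+1})|\le\|z_k\|_b^2+\|z_{k+1}\|_b^2$, identity \eqref{eq:identity} gives
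\begin{align*}
|X|&\le|e_k'|+s_{k-1}\|z_{k+1}\|_b^2+\tfrac12s_k\|z_{k+1}\|_b^2+\tfrac12s_{k-1}\|z_k\|_b^2\\
&\le|e_k'|+6(t_k+t_{k+1}).
\end{align*}
Finally,
\[
3d_k-d_{k+1}-X=(2s_k-s_{k-1}-s_{k+1})c_k+(s_{k-1}-s_{k+1})c_{k+1},
\]
and the right side is at most $2(t_k+t_{k+1})$ in absolute value.
\end{proof}

\begin{theorem}\label{thm:lyap}
For an orbit and $k\ge2$, let
\[
L_k=\rho_k-\tfrac12d_k+5(s_{k-1}+s_k).
\]
Then
\begin{gather}
\max\{\rho_{k-1},\rho_k,\rho_{k+1}\}\le L_k\le40\rho_{k-1},\label{eq:proper}\\
L_{k+1}\le L_k-\Delta_k-\Delta_{k+1}+44\eta_k^2L_k^2 .\label{eq:lyap}
\end{gather}
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:proper} follows from $|d_j|\le s_j$. Lemma \ref{lem:growth} gives $L_k\le\frac{35}2\rho_k+15\rho_{k-1}\le40\rho_{k-1}$. By \eqref{eq:two} and \eqref{eq:three},
\begin{align*}
L_{k+1}-L_k&=\tfrac12(3d_k-d_{k+1})+5(s_{k+1}-s_{k-1})\\
&\le-\Delta_k-\Delta_{k+1}+9|e_k|+9|e_{k+1}|+\tfrac12|e_k'| .
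\end{align*}
By Lemma \ref{lem:defect} and \eqref{eq:proper}, each of $|e_k|$, $|e_{k+1}|$ and $|e_k'|$ is at most $\frac73\eta_k^2L_k^2$. Since $\frac{37}2\cdot\frac73<44$, the proof is complete.
\end{proof}

\section{Global convergence of the multilevel iteration}

We first classify all orbits with no assumption on the speed of refinement. We then exclude escape to infinity, and finally we discuss the alternating case.

\subsection{Arbitrary nested spaces}

\begin{theorem}\label{thm:tri}
In the setting of Section 2, every orbit is of exactly one of the following types.
\begin{enumerate}
\item[(i)] \emph{Convergent.} There is an eigenvalue $\lambda$ such that $\rho_k\to\lambda$, $s_k\to0$ and $\dist_a(u_k,M(\lambda))\to0$. If \eqref{eq:delta} holds for $\lambda$, then the optimal estimates \eqref{eq:optimal} hold.
\item[(ii)] \emph{Alternating.} There are eigenvalues $\lambda_-<\lambda_+$ such that $\rho_k\pm s_k\to\lambda_\pm$, $c_k\to0$ and
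\[
\dist_a\big(u_{k+1}\pm u_k,M(\lambda_\pm)\big)\to0 .
\]
\item[(iii)] \emph{Escaping.} $\rho_k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a compactness observation. Consider steps \eqref{eq:orbit} at levels $k\to\infty$ for which $\rho_k$ is bounded. Then $s_k$ and $\|f_k\|_b$ are bounded, and the $u_k$ are relatively compact in $H$. The $u_{k+1}$ are relatively compact in $V$, because $T$ is compact and $\|u_{k+1}-Tf_k\|_a\le\eta_{k+1}\|f_k\|_b$. Since the union of the spaces is dense, every limit point $(\rho,s,w,w')$ of $(\rho_k,s_k,u_k,u_{k+1})$ satisfies
\begin{equation}\label{eq:limit}
a(w',v)=\rho b(w',v)+sb(w,v),\qquad\forall v\in V .
\end{equation}

\emph{Step 1.} Suppose that, along some set of indices $k\to\infty$, the numbers $L_k$ are bounded and $\Delta_k\to0$. Then $\rho_{k-1}$ and $\rho_k$ are bounded by \eqref{eq:proper}, so $e_k\to0$. From \eqref{eq:two} and \eqref{eq:Delta} we get
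\begin{equation}\label{eq:increments}
s_k-s_{k-1}\to0,\qquad d_{k-1}\to0,\qquad d_k\to0,\qquad s_{k-1}\|z_k\|_b\to0 .
\end{equation}
Take any subsequence along which $\rho_k\to\rho$, $s_k\to s$, and $u_k\to w$, $u_{k+1}\to w'$ in $V$. Then \eqref{eq:limit} holds. Passing to the limit in the preceding step and using \eqref{eq:increments}, we also find
\[
a(w,v)=\rho b(w,v)+sb(w',v),\qquad\forall v\in V .
\]
If $s=0$, then $w$ is a unit eigenfunction for $\rho$. If $s>0$, then $b(w,w')=\lim d_k/s_k=0$, and $(w'\pm w)/\sqrt2$ are unit eigenfunctions for $\rho\pm s$. In both cases $L_k$ tends to $\rho+10s$, which belongs to
\[
\Sigma=\big\{\tfrac12(\lambda+\lambda')+5(\lambda'-\lambda):\ \lambda\le\lambda'\text{ eigenvalues of \eqref{eq:evp}}\big\}.
\]
The displayed expression is at least $\lambda'$, so every bounded part of $\Sigma$ is finite.

\emph{Step 2.} We show that $L_k$ has a limit in $[0,\infty]$, by an argument familiar from the theory of perturbed dynamical systems (cf.\ \cite{Benaim}). If it has none, we can choose
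\[
\liminf L_k<A<B<\limsup L_k\qquad\text{with}\qquad[A,B]\cap\Sigma=\emptyset .
\]
By Step 1 there is $\kappa>0$ such that $\Delta_k\ge\kappa$ for all large $k$ with $L_k\in[A,B]$. For large $k$ we also have $44\eta_k^2B^2\le\min\{\kappa,B-A\}$. Considering the cases $L_k<A$ and $L_k\in[A,B]$ in \eqref{eq:lyap}, we see that $L_k\le B$ then implies $L_{k+1}\le B$. Since $L_k<A$ infinitely often, this contradicts $\limsup L_k>B$.

\emph{Step 3.} If $L_k\to\infty$, then $\rho_k\to\infty$ by \eqref{eq:proper}. If the limit is finite, then \eqref{eq:lyap} gives $\Delta_k\to0$, and Step 1 applies to the whole sequence. The bounded sequence $(\rho_k,s_k)$ has finitely many limit points, and its increments tend to zero by \eqref{eq:increments}. Hence it converges to some $(\rho,s)$. The description of the limit points of $(u_k,u_{k+1})$ in Step 1 gives (i) if $s=0$ and (ii) if $s>0$. The rates in (i) follow from Lemma \ref{lem:local}.
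\end{proof}

\subsection{Geometric refinement}

\begin{theorem}\label{thm:rate}
Every escaping orbit satisfies
\begin{equation}\label{eq:escape}
\rho_k\sum_{j>k}\eta_j^2\ge\frac1{1760},\qquad k=1,2,\dots.
\end{equation}
If $\eta_k^2\le C_0(3/4)^k$ for some constant $C_0$ and all $k$, then there is no escaping orbit.
\end{theorem}

\begin{proof}
By \eqref{eq:lyap}, $L_{j+1}\le L_j(1+44\eta_j^2L_j)$, and therefore
\[
\frac1{L_{j+1}}\ge\frac1{L_j}-44\eta_j^2 .
\]
If $L_j\to\infty$, summation gives $1/L_{k+1}\le44\sum_{j>k}\eta_j^2$. Together with $L_{k+1}\le40\rho_k$, this is \eqref{eq:escape}.

Now let $\eta_k^2\le C_0(3/4)^k$, and suppose that an orbit escapes. The sequence $(3/4)^k\rho_k$ is nonincreasing by Lemma \ref{lem:growth}, and it has a positive lower bound by \eqref{eq:escape}. Hence
\begin{equation}\label{eq:extreme}
\rho_{k+1}/\rho_k\to\tfrac43,\qquad\eta_{k-1}^2\rho_k=\mathcal O(1).
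\end{equation}
We show that such extremal growth is impossible. After division by $\rho_k^2$, both ends of \eqref{eq:chain} tend to $4/3$. Thus $c_ks_k/\rho_k\to1/3$ and $(c_k-s_k/\rho_k)^2\to0$. As $s_k\ge0$,
\[
c_k\to\frac1{\sqrt3},\qquad\frac{s_k}{\rho_k}\to\frac1{\sqrt3},\qquad
\frac{a(u_k,u_{k+1})}{\rho_k}\to\frac2{\sqrt3}.
\]
For $y_k=u_k-\frac{\sqrt3}2u_{k+1}$, these limits give
\begin{equation}\label{eq:y}
\|y_k\|_a^2=o(\rho_k),\qquad\|y_k\|_b^2\to\tfrac34,\qquad b(u_k,y_k)\to\tfrac12 .
\end{equation}
Let $v_k=P_{k-1}y_k$. By \eqref{eq:AN} and \eqref{eq:extreme}, $\|y_k-v_k\|_b\le\eta_{k-1}\|y_k\|_a\to0$. So \eqref{eq:y} also holds with $v_k$ in place of $y_k$. Since $v_k\in V_{k-1}$, it is an admissible test function in steps $j=k-1$ and $j=k-2$ of \eqref{eq:orbit}. For these two values of $j$,
\[
b(u_{j+1},v_k)+\frac{s_j}{\rho_j}\,b(u_j,v_k)=\frac{a(u_{j+1},v_k)}{\rho_j}\to0 .
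\]
It follows that $b(u_{k-1},v_k)\to-\sqrt3/2$ and then that $b(u_{k-2},v_k)\to3/2$. This contradicts $|b(u_{k-2},v_k)|\le\|v_k\|_b\to\sqrt3/2$.
\end{proof}

The constant $C_0$ is arbitrary, so the theorem places no condition on the first space. We now apply it to finite elements. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron, let $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$, and let
\begin{equation}\label{eq:pde}
a(u,v)=\int_\Omega(\mathcal A\nabla u\cdot\nabla v+\phi uv)\,dx,\qquad b(u,v)=\int_\Omega m\,uv\,dx .
\end{equation}
Here $\mathcal A$ is symmetric, uniformly positive definite and Lipschitz continuous, $\phi\ge0$ is bounded, and $m$ is bounded above and below by positive constants. Both numerical examples of \cite{HLX} are of this form.

\begin{corollary}\label{cor:fem}
For problem \eqref{eq:pde}, let $V_k\neq\{0\}$ be the Lagrange finite element spaces of a fixed degree on nested, uniformly shape-regular simplicial meshes of size $h_k\le C2^{-k}$. Then, for every initial mesh and every starting function, each orbit is convergent or alternating. In particular, $\rho_k-s_k$ and $\rho_k+s_k$ always converge to eigenvalues of \eqref{eq:evp}.
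\end{corollary}

\begin{proof}
On a Lipschitz domain and for a Lipschitz matrix $\mathcal A$, the solution operator of the Dirichlet problem for $-\nabla\cdot\mathcal A\nabla$ maps $L^2(\Omega)$ boundedly into $H^{1+\nu}(\Omega)$ for every $\nu<1/2$ \cite{Savare}. Moving the term with $\phi$ to the right side, we see that the same is true of $T$. Quasi-interpolation \cite{SZ} and interpolation of Sobolev spaces give $\eta_k\le Ch_k^\nu$. For $\nu=1/4$ we obtain $\eta_k^2\le C2^{-k/2}$. Since $2^{-1/2}<3/4$, Theorems \ref{thm:tri} and \ref{thm:rate} apply.
\end{proof}

\begin{remark}
More generally, if $\eta_k\le Ch_k^\nu$ and $h_k\le C\beta^{-k}$, the conclusion holds whenever $\beta^{2\nu}\ge4/3$. For $\beta=2$ this requires only $\nu\ge\log_4(4/3)=0.2075\ldots$.
\end{remark}

\subsection{The alternating case}

Alternating orbits exist already for matrices. For instance, take $V=H=\mathbb R^2$, the Euclidean form $b$, the form $a$ with matrix $\mathrm{diag}(1,3)$, and $u_k=((-1)^{k+1},1)/\sqrt2$. As in the matrix case, such orbits are unstable.

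\begin{proposition}\label{prop:unstable}
Let $(u_k)$ be an alternating orbit and let $\varepsilon>0$. For every sufficiently large $K$ there is a unit vector $\widetilde u_K\in V_K$ with $\|\widetilde u_K-u_K\|_a<\varepsilon$ such that every orbit started from $\widetilde u_K$ on level $K$ is convergent, with limit $\lambda_-$.
\end{proposition}

\begin{proof}
Suppose that the assertion fails for infinitely many $K$. By the proof of Theorem \ref{thm:tri}, along a subsequence of these $K$ we have $u_K\to w(1)$ in $V$, where
\[
w(x)=\frac{w_-+xw_+}{\sqrt{1+x^2}}
\]
and $w_\pm\in M(\lambda_\pm)$ are unit vectors. The Rayleigh quotient of $w(x)$ is $\rho(x)=(\lambda_-+x^2\lambda_+)/(1+x^2)$. Choose $x\in(0,1)$ such that $\|w(x)-w(1)\|_a<\varepsilon$ and none of the numbers $\rho(x^{3^j})$, $j\ge0$, is an eigenvalue. The second requirement excludes only countably many $x$.

Let $\widetilde u_K=P_Kw(x)/\|P_Kw(x)\|_b$. For large $K$ in the subsequence, $\|\widetilde u_K-u_K\|_a<\varepsilon$. Hence some orbit started from $\widetilde u_K$ is not convergent with limit $\lambda_-$. We apply the compactness observation to the first steps of these orbits. For $w=w(x)$ and $\rho=\rho(x)$, the only unit solutions of \eqref{eq:limit} are $w'=\pm w(-x^3)$, because $\rho$ is not an eigenvalue and $\lambda_--\rho=-x^2(\lambda_+-\rho)$. By induction, for each fixed $j$, the iterates after $j$ steps converge in $V$ along a further subsequence to one of the vectors $\pm w(\pm x^{3^j})$.

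Let $\tau$ be given by Lemma \ref{lem:local} for $\lambda_-$, and fix $j$ so large that these vectors are within $\tau/2$ of $M(\lambda_-)$. For large $K$ in the last subsequence, that lemma shows that the chosen orbit is convergent with limit $\lambda_-$. This is a contradiction.
\end{proof}

\begin{remark}
The alternating case is visible in the output of Algorithm \ref{alg}. We have $\widehat u_{k+1}=u_{k+1}/c_k$ and $\widehat\lambda_{k+1}=\rho_k+s_k/c_k$, so $\|\widehat u_k\|_b$ and $|\widehat\lambda_k|$ both tend to infinity along an alternating run. Thus, in the setting of Corollary \ref{cor:fem}, every infinite run for which $|\widehat\lambda_k|$ does not tend to infinity is convergent. Moreover, restarting an alternating orbit once, on any sufficiently late level, from the normalized vector $u_{k+1}-u_k$ gives a convergent orbit. This follows from Theorem \ref{thm:tri}(ii) and Lemma \ref{lem:local}.
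\end{remark}

\section{Variation estimate of the eigenvalue iterates}

Inequality \eqref{eq:three} also bounds the total distance traveled by the Rayleigh quotients.

\begin{theorem}\label{thm:var}
Assume that $\sum_k\eta_k^2<\infty$. Every orbit with $R=\sup_k\rho_k<\infty$ satisfies
\[
\sum_{k\ge1}|\rho_{k+1}-\rho_k|\le9s_1+39R^2\sum_{k\ge2}\eta_k^2 .
\]
\end{theorem}

\begin{proof}
Let $S=\frac73R^2\sum_{k\ge2}\eta_k^2$. By Lemma \ref{lem:defect}, both $\sum|e_k|$ and $\sum|e_k'|$ are at most $S$. By \eqref{eq:two}, $t_k\le s_{k-1}-s_k+2|e_k|$, and so $\sum_{k\ge2}t_k\le s_1+2S$. From \eqref{eq:three} we have
\[
3|d_k|\le|d_{k+1}|+8(t_k+t_{k+1})+|e_k'| .
\]
Summation over $2\le k\le n$ gives
\[
2\sum_{k=2}^n|d_k|\le|d_{n+1}|+16s_1+33S .
\]
By Theorem \ref{thm:tri}, $d_{n+1}\to0$. The result follows because $|d_1|\le s_1$ and $\frac{33}2\cdot\frac73<39$.
\end{proof}

\begin{corollary}\label{cor:matrix}
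Let $A$ be a real symmetric $n\times n$ matrix. The Rayleigh quotient iteration started from any unit vector $u_1$ satisfies
\[
\sum_{k\ge1}|\rho_{k+1}-\rho_k|\le9\,\|Au_1-\rho_1u_1\|_2 .
\]
\end{corollary}

\begin{proof}
Adding a multiple of the identity to $A$ changes neither side, so we may assume that $A$ is positive definite. Take $V_k=V=H=\mathbb R^n$, $a(u,v)=v^TAu$ and $b(u,v)=v^Tu$. If a shift is an eigenvalue, the iteration ends with a corresponding eigenvector, and we continue it as a constant orbit. We have $\eta_k=0$, and $s_1=u_2^T(Au_1-\rho_1u_1)$ by \eqref{eq:basic}. Theorem \ref{thm:var} gives the result.
\end{proof}

By comparison, summing the classical residual inequality gives the bound $\|Au_1-\rho_1u_1\|_2^2$ for the sum of the \emph{squares} of the increments, which does not limit the distance traveled. We do not claim that the constant $9$ is optimal.

\section{Examples}

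Two exact examples show the limits of the theory.

\subsection{Escape to infinity}

\begin{theorem}\label{thm:sharp}
For every $\theta\in(3/4,1)$ there are spaces $V$, $H$ and $V_k$ as in Section 2, with $\eta_k^2\le C\theta^k$, which have the following property. When Algorithm \ref{alg} is started from the first discrete eigenfunction in $V_1$, all the problems \eqref{eq:newton} are uniquely solvable and $\rho_k\to\infty$.
\end{theorem}

\begin{proof}
For $0<\sigma<1/\sqrt3$, put
\[
q=1+\sigma^2,\qquad p=\frac{2\sigma}q,\qquad r=p\sqrt q,\qquad\alpha=\frac{2q}{2+q}.
\]
Then $1<q<4/3$ and $p,r,\alpha\in(0,1)$. For $n\in\mathbb Z$, let
\[
G_n=\alpha p^{|n|}+(1-\alpha)(-\sigma)^{|n|}.
\]
We claim that
\begin{equation}\label{eq:G}
G_n+\sigma G_{n-1}=qp^n,\qquad n\ge0 .
\end{equation}
For $n\ge1$, the left side is $\alpha p^n(1+q/2)=qp^n$. In particular $G_{-1}=G_1=qp-\sigma=\sigma$, and this gives the case $n=0$.

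Let $H=\ell^2(\mathbb N)$ and $V=\{\xi:\sum_jq^j\xi_j^2<\infty\}$. Denote the coordinate vectors by $u_1,u_2,\dots$, and define
\[
b(u_i,u_j)=G_{i-j},\qquad a(u_i,u_j)=q^{\max\{i,j\}}p^{|i-j|}=q^{(i+j)/2}r^{|i-j|}.
\]
For $|x|<1$, the symbol of the Toeplitz matrix $(x^{|i-j|})$ is the Poisson kernel, which is bounded above and below by positive constants. Hence $\|\xi\|_b^2$ is equivalent to $\sum\xi_j^2$, and $\|\xi\|_a^2$ is equivalent to $\sum q^j\xi_j^2$. So the embedding is dense and compact, and the spaces $V_k=\mathrm{span}\{u_1,\dots,u_k\}$ have dense union.

For $j\ge2$, the vector $\psi_j=q^{-j/2}u_j-rq^{-(j-1)/2}u_{j-1}$ is $a$-orthogonal to $V_{j-1}$. The $a$-orthogonal complement of $V_k$ is therefore the closed span of $\{\psi_j:j>k\}$. Its elements $\xi$ have $\xi_j=0$ for $j<k$, so they satisfy $\|\xi\|_b^2\le Cq^{-k}\|\xi\|_a^2$. By \eqref{eq:AN}, $\eta_k^2\le Cq^{-k}$.

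The $u_k$ are unit vectors with $\rho_k=q^k$. For $j\le k+1$, identity \eqref{eq:G} with $n=k+1-j$ gives
\[
a(u_{k+1},u_j)=q^{k+1}p^n=q^kb(u_{k+1},u_j)+\sigma q^kb(u_k,u_j).
\]
Thus $(u_k)$ is an escaping orbit with $s_k=\sigma q^k$ and $c_k=\sigma$. Since $\dim V_1=1$, its starting vector is the first discrete eigenfunction. The pair $(\rho_k+s_k/\sigma,\,u_{k+1}/\sigma)$ solves \eqref{eq:newton}.

It remains to arrange uniqueness. The determinant of the form $a-\rho_kb$ in the basis $u_1,\dots,u_{k+1}$ is a rational function of $\sigma$. To see that it is not identically zero, we evaluate it at $\sigma=1$, where $q=2$ and $p=\alpha=1$. The entries are then $g_{\max\{i,j\}}$ with $g_j=2^j-2^k$, and the determinant is
\[
g_{k+1}\prod_{j=1}^k(g_j-g_{j+1})\ne0 .
\]
Hence, for $\sigma$ outside a countable set, $a-\rho_kb$ is nondegenerate on $V_{k+1}$ for every $k$. The first equation of \eqref{eq:newton} then forces $\widehat u_{k+1}=(\widehat\lambda_{k+1}-\rho_k)u_{k+1}/s_k$, and the second determines $\widehat\lambda_{k+1}$. We choose such a $\sigma$ with $1/\theta<q<4/3$.
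\end{proof}

The same example shows that the factor $4/3$ in Lemma \ref{lem:growth} cannot be lowered, and that \eqref{eq:escape} gives the correct order of growth.

\subsection{A coarse mesh that misses the first eigenvalue}

Consider the Dirichlet Laplacian on the hexagon with consecutive vertices
\[
(2,1),\ (0,\varepsilon),\ (-2,1),\ (-2,-1),\ (0,-\varepsilon),\ (2,-1).
\]
Take the interior nodes $(\pm1,0)$. Join each of them to the other one, to $(0,\pm\varepsilon)$, and to the two corners on its own side. This gives eight triangles. The two which contain the edge between the interior nodes are thin, and the other six stay nondegenerate as $\varepsilon\to0$.

Let $\varphi_\pm$ be the two piecewise linear nodal functions. By symmetry, the discrete eigenfunctions are $\varphi_+\pm\varphi_-$. On the thin triangles,
\[
\varphi_+-\varphi_-=x_1,\qquad\varphi_++\varphi_-=1-|x_2|/\varepsilon .
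\]
So the Rayleigh quotient of the first function stays bounded, while the second has energy at least $2/\varepsilon$ and bounded $L^2$ norm. For small fixed $\varepsilon$, the first discrete eigenfunction is therefore odd in $x_1$.

Regular refinement preserves the symmetry of the mesh, so the orbit can be continued within the odd functions. This continuation is the one given by Algorithm \ref{alg} whenever \eqref{eq:newton} is uniquely solvable. Corollary \ref{cor:fem} applies to the orbit, but all its iterates are orthogonal to the first eigenfunction, which is even.

\section{Concluding remarks}

We have shown that the alternative of Parlett and Kahan holds for the multilevel Newton method whenever $\eta_k^2=\mathcal O((3/4)^k)$, and that it can fail in the abstract setting for every slower geometric rate. For the finite element problems of Corollary \ref{cor:fem}, a fine initial mesh thus serves to select the eigenvalue. Apart from the unstable alternating case, it is needed neither for convergence nor, under \eqref{eq:delta}, for the optimal asymptotic order.

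Two questions remain open. We have not proved that the starting functions in $V_1$ which lead to alternating orbits form a null set, as they do for a fixed matrix. We also do not know whether escape can occur for uniformly refined finite elements when the coefficients are so rough that the hypothesis of Theorem \ref{thm:rate} fails.

\end{document}
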